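# Recovering a Low-rank Matrix from Smooth, Dependent, Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $m\times n$ matrix of low rank $r$, with $m\asymp n$, Gaussian factors and known bounded strengths, observed in additive noise of known density. Our standing assumption on the noise is that its log-density has a bounded Hessian. It need not be Gaussian or orthogonally invariant, and its entries may be dependent. We first show that the posterior score of each factor is nearly linear, with an explicit coefficient matrix $H$ computed from the data. As a consequence, a regularized log-determinant gives the mutual information up to $o(rn)$ whenever $r=o(n)$. At fixed rank, the matrices $H$ give an asymptotic lower bound on the risk of every estimator. A spectral estimator is asymptotically Bayes on the observable event that each $H$ has at most one eigenvalue near zero. No such condition is needed when the strengths are distinct and the noise columns are i.i.d. and sub-Gaussian. In that case we determine the Bayes risk, attain it in polynomial time, and find the exact recovery threshold.

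## 1 Introduction

Measurement errors in a data matrix are seldom white and Gaussian. They are correlated across variables and samples, and their distribution is often far from normal. For white Gaussian noise, Shabalin and Nobel (2010) showed how to reconstruct a low-rank signal when nothing is known about its singular vectors. Invariance dictates that the singular vectors of the data be kept, and random matrix theory supplies their coefficients. For general noise there is no invariance, and usually no limiting spectral theory. This paper asks what replaces them.

We observe the $m\times n$ matrix
$$
Y=A+n^{-1/2}W,\qquad A=\frac1{\sqrt{mn}}\sum_{k=1}^r\lambda_k u_kv_k'. \tag{1}
$$
The vectors $x_k=(u_k,v_k)\in\mathbb R^N$, $N=m+n$, are independent standard Gaussian vectors, independent of $W$. Thus $A$ has an orthogonally invariant distribution, and at fixed rank its nonzero singular values converge to the strengths $\lambda_k$. The risk of an estimate $\widehat A$ is $\mathbb E\|\widehat A-A\|_F^2$. Its minimum is the Bayes risk
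$$
B_n=\mathbb E\|A-\mathbb E[A\mid Y]\|_F^2 .
$$
We fix a constant $L\ge1$, write $c=m/n$, and assume throughout that $1/L\le c\le L$ and $0<\lambda_k\le L$.

**Definition 1.** The noise is *regular* if it has a density $e^{-V}$ on $\mathbb R^{m\times n}$, where $V$ is twice continuously differentiable and $-LI\preceq\nabla^2V\preceq LI$.

The noise is regular in all that follows, and $V$ and the $\lambda_k$ are known. Examples include Gaussian noise with any covariance bounded below, and arrays of independent Student or logistic variables, possibly passed through a linear filter with bounded inverse. Gibbs fields of bounded degree are regular if their potentials have bounded continuous second derivatives. Regularity requires no moments and no convexity.

### 1.1 Shrinkage, Whitening and Score Transformations

Earlier results treat three families of noise, each by its own methods.

For *Gaussian noise*, singular value shrinkage was developed further by Nadakuditi (2014) and Gavish and Donoho (2017). The Bayes risk in white noise was found by Lelarge and Miolane (2019) and Miolane (2017). Variance profiles are treated by Behne and Reeves (2021) and Guionnet et al. (2022), and the corresponding spectral methods by Pak et al. (2023), Mergny et al. (2024) and Bandeira et al. (2024). Zhang and Mondelli (2024) study rank one under a separable covariance.

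For *independent non-Gaussian entries*, the model behaves like a Gaussian one with the same Fisher information (Krzakala et al., 2016). The score should then be applied to each entry before the spectral decomposition is taken (Perry et al., 2018).

For *orthogonally invariant noise*, Barbier et al. (2024) and Chen et al. (2026) derive the information limits by the replica method, and Dudeja et al. (2024) prove optimality within a class of iterative algorithms.

The matrix $H$ used below has predecessors in this literature. The matrices that Pak et al. and Zhang and Mondelli obtain from message passing are versions of it, as is the pre-processing of Barbier et al. It is also a relative of the Bethe Hessian of Saade et al. (2014). We show that a single formula defines it for every regular noise, and that it governs the exact posterior distribution. We know of no earlier result of this kind for general noise that is at once dependent, non-Gaussian and non-invariant.

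### 1.2 Outline

Section 2 contains the finite sample results. Theorem 3 states that the posterior score of $x_k$ equals $-H_kx_k$ up to an error of mean square $O(r)$, although $x_k$ has squared length of order $n$. Theorem 4 derives the mutual information from this fact.

Section 3 concerns fixed rank. No estimator does asymptotically better than an oracle that sees the projection of each $x_k$ on the approximate null space of $H_k$. The risk of that oracle can be read from the rest of the spectral decomposition (Theorem 6).

Section 4 gives the reconstruction method. It matches the oracle when the null spaces have dimension at most one (Theorem 9). For distinct strengths and i.i.d. sub-Gaussian columns, a variant attains the Bayes risk without this condition (Theorem 11). The threshold $c^{1/4}$ of white noise then becomes $(c/\kappa)^{1/4}$, where $\kappa$ is a fourth moment of the score of one column.

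Section 5 gives examples, one of which shows that the oracle cannot be matched for every regular noise. The random matrix calculations are in the Appendix.

## 2 The Information Matrix

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms. Superscripts $u$ and $v$ select the first $m$ and the last $n$ coordinates of $\mathbb R^N$. A symmetric matrix is split as $H=H^+-H^-$ into its positive and negative parts. In this section $K$ denotes constants depending only on $L$.

Put $\theta_k=\lambda_k/\sqrt m$ and
$$
Z=\sqrt n\,Y=W+\sum_k\theta_ku_kv_k'.
$$
Let $S=\nabla V$, an $m\times n$ matrix, and define the row and column traces of the Hessian by
$$
R_{ii'}=\sum_{j}\partial_{ij}\partial_{i'j}V,\qquad C_{jj'}=\sum_i\partial_{ij}\partial_{ij'}V .
$$
The *information matrix* of the $k$-th component is
$$
H_k=\begin{pmatrix}I_m+\theta_k^2R(Z)&-\theta_kS(Z)\\-\theta_kS(Z)'&I_n+\theta_k^2C(Z)\end{pmatrix}. \tag{2}
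$$
It is a function of the data.

We begin with some consequences of regularity. The inequality $V(w-h)\le V(w)-\langle h,S(w)\rangle+L\|h\|_F^2/2$, exponentiated and integrated over $w$, gives
$$
\mathbb E\,e^{\langle h,S(W)\rangle}\le e^{L\|h\|_F^2/2}. \tag{3}
$$
Hence $S(W)$ is centered and sub-Gaussian, and a net argument bounds every moment of $\|S(W)\|/\sqrt n$. The same inequality shows that shifting the noise by $h$ costs at most $L\|h\|_F^2/2$ in Kullback–Leibler divergence. Integrating over $h$ instead shows that $e^{-V}$ is bounded.

The joint density of $x=(x_1,\dots,x_r)$ and $Z$ is proportional to $\exp\{-|x|^2/2-V(Z-\sum_k\theta_ku_kv_k')\}$. The gradient of its negative logarithm with respect to $x_k$ is
$$
\xi_k=\big(u_k-\theta_kS(W)v_k,\ \ v_k-\theta_kS(W)'u_k\big).
$$
The posterior has Gaussian tails. Therefore
$$
\mathbb E[\xi_kf\mid Z]=\mathbb E[\nabla_{x_k}f\mid Z] \tag{4}
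$$
for every $f(x,Z)$ that is smooth in $x$ and, together with its gradient, of polynomial growth in $x$.

We also need the standard second moment bound for a divergence.

**Lemma 2.** *Let $w$ have density $e^{-\psi}$ on $\mathbb R^d$, where $\psi\in C^2$ and $\|\nabla^2\psi\|\le b$. For every $C^1$ vector field $f$,*
$$
\mathbb E\big(\langle f,\nabla\psi\rangle-\operatorname{div}f\big)^2\le b\,\mathbb E|f|^2+\mathbb E\|\nabla f\|_F^2 .
$$

*Proof.* For smooth $f$ of compact support, two integrations by parts show that the left side equals $\mathbb E[f'\nabla^2\psi f+\operatorname{tr}((\nabla f)^2)]$. The general case follows by truncation, mollification and Fatou's lemma. ∎

The vector $\xi_k$ depends on $x$ through the nonlinear function $S(Z-\sum_l\theta_lu_lv_l')$. The next theorem shows that under the posterior this dependence is almost linear.

**Theorem 3.** *For all $m,n,r$ and every $k$, the vector $T_k=\xi_k-H_kx_k$ satisfies*
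$$
\mathbb E|\xi_k-H_k^+x_k|^2+\mathbb E|H_k^-x_k|^2+2\,\mathbb E\operatorname{tr}H_k^-=\mathbb E|T_k|^2\le Kr. \tag{5}
$$

*Proof.* Drop the index $k$, and let $F=\theta(S(Z)-S(W))$. By (2),
$$
T^u=Fv-\theta^2R(Z)u.
$$
Hold $W$, $u$ and the other factors fixed, and regard $F$ as a function of the standard Gaussian vector $v$. With $e_l$ the $l$-th basis vector,
$$
\partial F/\partial v_l=\theta^2\,\nabla^2V(Z)[ue_l'],\qquad\text{so that}\qquad \sum_j\partial F_{ij}/\partial v_j=\theta^2(R(Z)u)_i .
$$
The $i$-th coordinate of $T^u$ is therefore $\langle F_i,v\rangle-\operatorname{div}F_i$, where $F_i$ is the $i$-th row of $F$. Apply Lemma 2 to the Gaussian law of $v$ and sum over $i$. Since $S$ is $L$-Lipschitz,
$$
\mathbb E|T^u|^2\le\theta^2L^2\,\mathbb E\|Z-W\|_F^2+\theta^4L^2n\,\mathbb E|u|^2
=L^2\theta^2mn\Big(\sum_l\theta_l^2+\theta^2\Big)\le Kr.
$$
Exchanging rows and columns gives the same bound for $T^v$.

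For the equality in (5), identity (4) gives $\mathbb E\langle\xi,H^-x\rangle=\mathbb E\operatorname{tr}H^-$. As $\langle Hx,H^-x\rangle=-|H^-x|^2$, this says that
$$
\mathbb E\langle T,H^-x\rangle=\mathbb E\operatorname{tr}H^-+\mathbb E|H^-x|^2.
$$
Now expand the square of $\xi-H^+x=T-H^-x$. ∎

Our first application is a formula for the mutual information. It resembles the expansion of Clarke and Barron (1990) for parametric models. Here, however, the parameter has dimension $rN$ and need not be consistently estimable, and the expectation stands outside the determinant.

**Theorem 4.** *For all $m,n,r$, with $\varepsilon=\sqrt{r/n}$,*
$$
\Big|\,I(A;Y)-\frac12\sum_{k=1}^r\mathbb E\log\det(H_k^++\varepsilon I)\Big|\le K\,rn\sqrt{r/n}.
$$

*Proof.* Introduce an auxiliary observation $y=\sqrt\varepsilon\,x+\zeta$, with $\zeta$ an independent standard Gaussian vector. Then $I(A;Y)=I(x;Z)$ and
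$$
0\le I(x;Z,y)-I(x;Z)\le I(x;y)\le rN\varepsilon/2 .
$$
Let $M$ be block diagonal with blocks $H_k^++\varepsilon I$, and let $\mu=\sqrt\varepsilon M^{-1}y$. The gradient of the negative log-density of $x$ given $(Z,y)$ is
$$
\xi+\varepsilon x-\sqrt\varepsilon\,y=M(x-\mu)+\widetilde T,\qquad \widetilde T_k=\xi_k-H_k^+x_k.
$$
By Theorem 3, $\tau:=\mathbb E|\widetilde T|^2\le Kr^2$.

Since $M\succeq\varepsilon I$, the law $\gamma=N(\mu,M^{-1})$ satisfies the logarithmic Sobolev inequality of Gross (1975),
$$
\mathrm{KL}(\nu\|\gamma)\le\frac1{2\varepsilon}\int\Big|\nabla\log\frac{d\nu}{d\gamma}\Big|^2d\nu .
$$
Hence the expected divergence $\mathcal D$ of the posterior from $\gamma$ is at most $\tau/(2\varepsilon)$.

Integration by parts under this posterior gives
$$
\mathbb E[x\mid Z,y]-\mu=-M^{-1}\mathbb E[\widetilde T\mid Z,y],\qquad \mathbb E\langle M(x-\mu)+\widetilde T,\,x-\mu\rangle=rN .
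$$
The first identity implies $\mathbb E|x-\mu|^2\le rN+\tau/\varepsilon^2$. The conditional entropy of $x$ is $-\mathbb E\log\gamma(x)-\mathcal D$, so the second identity yields
$$
I(x;Z,y)=\tfrac12\mathbb E\log\det M+\tfrac12\mathbb E\langle\widetilde T,x-\mu\rangle+\mathcal D .
$$
The total error is at most $rN\varepsilon+\sqrt{\tau rN}+\tau/\varepsilon\le Kr^{3/2}n^{1/2}$. ∎

## 3 Asymptotic Matrix Reconstruction

From now on $L$, $r$ and the $\lambda_k$ are fixed and $n\to\infty$. The dimension $m$ and the law of the noise may vary freely with $n$, subject to the standing assumptions. Constants $K$ may depend on $r$.

### 3.1 The Projection Oracle

Choose $\delta=\delta_n\to0$ with $\delta\sqrt n\to\infty$, for instance $\delta=n^{-1/4}$. Let $P_k$ be the spectral projection of $H_k$ for the interval $[-\delta,\delta]$. Let $\Gamma_k$ be the inverse of $H_k$ on the eigenvectors with eigenvalue above $\delta$, and zero on the others. Define the statistics
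$$
\alpha_k=\Big(1-\frac{\operatorname{tr}\Gamma_k^{uu}}m\Big)_+,\qquad
\beta_k=\Big(1-\frac{\operatorname{tr}\Gamma_k^{vv}}n\Big)_+,
$$
and set
$$
\rho_n=\sum_{k=1}^r\lambda_k^2\,\big(1-\mathbb E[\alpha_k\beta_k]\big).
$$

Shabalin and Nobel compare their method with an oracle that projects the signal on the singular directions of the data. Our counterpart is
$$
A^\circ=\frac1{\sqrt{mn}}\sum_k\lambda_k\,p_k^u(p_k^v)',\qquad p_k=P_kx_k .
$$
Let $\mathcal G=\sigma(Z,p_1,\dots,p_r)$ be the information available to this oracle.

**Proposition 5.** *For all $k$ and $l$, we have $\mathbb E\operatorname{rank}P_k\le K\delta n$ and*
$$
\mathbb E\big|\mathbb E[x_k\mid\mathcal G]-p_k\big|^2=o(n),\qquad
\mathbb E\big\|\mathbb E[(x_k-p_k)(x_l-p_l)'\mid\mathcal G]-1_{k=l}\Gamma_k\big\|_*=o(n).
$$

*Proof.* By (4) and (5),
$$
\mathbb E\operatorname{rank}P_k=\mathbb E\langle H_kx_k+T_k,P_kx_k\rangle\le\delta N+K\sqrt n\le K\delta n.
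$$
Let $P_k^-$ be the spectral projection of $H_k$ for $(-\infty,-\delta)$. Then
$$
x_k-p_k=\Gamma_kH_kx_k+P_k^-x_k=\Gamma_k\xi_k+\eta_k,\qquad \eta_k=P_k^-x_k-\Gamma_kT_k .
$$
We have $|\eta_k|^2\le\delta^{-2}(|H_k^-x_k|^2+|T_k|^2)$, so $\mathbb E|\eta_k|^2\le K/\delta^2=o(n)$.

If $f$ is a smooth compactly supported function of $(p_1,\dots,p_r)$, then $\Gamma_k\nabla_{x_k}f=0$, because $\Gamma_kP_k=0$. Applying (4) to $f$, and to $f$ times the coordinates of $x_l-p_l$, we obtain
$$
\mathbb E[\Gamma_k\xi_k\mid\mathcal G]=0,\qquad \mathbb E[\Gamma_k\xi_k(x_l-p_l)'\mid\mathcal G]=1_{k=l}\Gamma_k .
$$
The two errors in the statement are thus $\mathbb E[\eta_k\mid\mathcal G]$ and $\mathbb E[\eta_k(x_l-p_l)'\mid\mathcal G]$. Both bounds follow from the Cauchy–Schwarz inequality. ∎

**Theorem 6.** *The oracle has risk $\rho_n+o(1)$, and*
$$
B_n\ge\rho_n-o(1).
$$
*Moreover, with an error tending to zero in mean square,*
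$$
\mathbb E[A\mid Y]=\frac1{\sqrt{mn}}\sum_k\lambda_k\big(P_k\,\mathbb E[x_kx_k'\mid Y]\,P_k\big)^{uv}+o(1). \tag{6}
$$

*Proof.* Proposition 5 gives
$$
\mathbb E[x_kx_l'\mid\mathcal G]=p_kp_l'+1_{k=l}\Gamma_k+\Delta_{kl},\qquad\mathbb E\|\Delta_{kl}\|_*=o(n). \tag{7}
$$
Since $\|\Gamma_k\|_F\le\sqrt N/\delta=o(n)$, the $uv$ blocks of (7) show that $\mathbb E[A\mid\mathcal G]-A^\circ\to0$ in $L^1$. Both matrices are bounded in $L^4$, because $|p_k|\le|x_k|$. Hence
$$
\mathbb E\big\|\mathbb E[A\mid\mathcal G]-A^\circ\big\|_F^2\to0. \tag{8}
$$
Conditioning on $Y$ proves (6).

Next take the traces of the $uu$ and $vv$ blocks of (7). As $\langle u_k,u_l\rangle/m$ and $\langle v_k,v_l\rangle/n$ tend to $1_{k=l}$ in $L^1$,
$$
\frac{\langle p_k^u,p_l^u\rangle}m=1_{k=l}\,\alpha_k+o_P(1),\qquad
\frac{\langle p_k^v,p_l^v\rangle}n=1_{k=l}\,\beta_k+o_P(1). \tag{9}
$$
The positive parts in $\alpha_k,\beta_k$ do no harm, since the left sides are nonnegative when $k=l$. It follows that $\mathbb E\|A^\circ\|_F^2=\sum_k\lambda_k^2\,\mathbb E[\alpha_k\beta_k]+o(1)$. By (8),
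$$
B_n\ge\mathbb E\|A-\mathbb E[A\mid\mathcal G]\|_F^2=\sum_k\lambda_k^2-\mathbb E\|\mathbb E[A\mid\mathcal G]\|_F^2=\rho_n+o(1),
$$
and the risk of $A^\circ$ is also $\rho_n+o(1)$. ∎

Equation (6) takes the place of the invariance argument. For every regular noise, it confines the Bayes estimator to subspaces that can be computed from the data. Their expected dimension can be made $n^{1/2+o(1)}$ or less.

### 3.2 Independent Columns

Suppose that the columns of $W$ are independent copies of a vector $w$ with density $e^{-\psi}$ on $\mathbb R^m$. Regularity then means that $\psi\in C^2$ and $\|\nabla^2\psi\|\le L$. Given $u_1,\dots,u_r$, this is a spiked population model with a general noise vector. Let $s=\nabla\psi(w)$ and
$$
\kappa=\frac1m\sup_{\|D\|_F=1}\mathbb E(s'Ds)^2,
$$
where $D$ ranges over symmetric matrices.

For $\theta=\lambda/\sqrt m$ and $\varepsilon\ge0$, consider the following equations in a matrix $0\preceq Q\preceq I_m$ and a function $q(s)$:
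$$
q(s)=1-\frac1{1+\varepsilon+\theta^2s'Qs},\qquad
Q=I-\Big((1+\varepsilon)I+n\theta^2\,\mathbb E[q(s)ss']\Big)^{-1}. \tag{10}
$$
The map from $Q$ to $q$ and back preserves order. Its iterates from $Q=I$ therefore decrease to a largest solution $(Q_\varepsilon,q_\varepsilon)$. For fixed $m$ and $\psi$, this solution increases with $\varepsilon$, $\lambda$ and $n$. Put
$$
\alpha^*(\lambda)=m^{-1}\operatorname{tr}Q_0,\qquad\beta^*(\lambda)=\mathbb E\,q_0(s).
$$
The next two propositions are proved in the Appendix.

**Proposition 7.** *Let $0<\lambda\le L$.*

(a) *For $0<\varepsilon\le1$, both $m^{-1}\operatorname{tr}(Q_\varepsilon-Q_0)$ and $\mathbb E(q_\varepsilon-q_0)$ are at most $K\varepsilon^{1/4}$.*

(b) *If $\lambda^4\kappa\le c$, then $\alpha^*=\beta^*=0$. If $\lambda^4\kappa\ge(1+b)c$ with $b>0$, then $\alpha^*$ and $\beta^*$ exceed a positive constant depending only on $b$ and $L$.*

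**Proposition 8.** *If the columns of $W$ are i.i.d. and $\delta\to0$ sufficiently slowly, then*
$$
\alpha_k=\alpha^*(\lambda_k)+o_P(1),\qquad\beta_k=\beta^*(\lambda_k)+o_P(1),\qquad
\|\Gamma_k-(H_k^++\sqrt\delta\,I)^{-1}\|_*=o_P(n).
$$

Here "sufficiently slowly" means $\delta_n\ge\delta_n^0$, for a sequence $\delta_n^0\to0$ that depends only on $L$ and the strengths. The proof does not make this sequence explicit.

## 4 Proposed Reconstruction Method

When $P_k$ has rank one, the data determine the direction of $p_k$. Its length is given by (9), and its sign does not affect $A^\circ$. This suggests the following method. Let $\mathcal E$ be the event that every $P_k$ has rank at most one, and define
$$
\widehat A=1_{\mathcal E}\sum_{k=1}^r\lambda_k\,\frac{m\alpha_k+n\beta_k}{\sqrt{mn}}\;P_k^{uv}. \tag{11}
$$
The method needs the first two derivatives of $V$ at $Z$ and $r$ spectral decompositions. The same computation shows whether $\mathcal E$ has occurred.

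**Theorem 9.** *For every regular noise,*
$$
\mathbb E\Big[1_{\mathcal E}\,\big\|\widehat A-\mathbb E[A\mid Y]\big\|_F^2\Big]\to0 .
$$
*If $\mathbb P(\mathcal E)\to1$, then $B_n$ and the risk of $\widehat A$ both equal $\rho_n+o(1)$.*

*Proof.* On $\mathcal E$ we have $p_kp_k'=|p_k|^2P_k$, and (9) gives $|p_k|^2=m\alpha_k+n\beta_k+o_P(n)$. So $1_{\mathcal E}A^\circ-\widehat A\to0$ in probability, and also in $L^2$, since both terms are bounded in $L^4$. The event $\mathcal E$ and the matrix $\widehat A$ are functions of $Y$. Conditioning on $Y$ and using (8) gives the first claim. If $\mathbb P(\mathcal E)\to1$, then $A^\circ-\widehat A\to0$ in $L^2$, and Theorem 6 gives the second. ∎

The condition holds throughout a neighborhood of white noise whose size does not shrink with the dimension. No independence between rows or columns is required.

**Corollary 10.** *Suppose that $m/n\to c_0$, and that the $\lambda_k$ are distinct and different from $c_0^{1/4}$. There is $b>0$, independent of $n$, such that $\mathbb P(\mathcal E)\to1$ whenever $\|\nabla^2V-I\|\le b$ everywhere.*

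*Proof.* Consider white noise first, for which $S(Z)=Z$, $R=nI$ and $C=mI$. In the singular bases of $Y$, the matrix $H_k$ splits into scalars larger than one and blocks
$$
\begin{pmatrix}1+\lambda_k^2/c&-\lambda_kd/\sqrt c\\-\lambda_kd/\sqrt c&1+\lambda_k^2\end{pmatrix}, \tag{12}
$$
one for each singular value $d$ of $Y$. A block is singular exactly when $d^2=(1+\lambda_k^2)(c+\lambda_k^2)/\lambda_k^2$. The limit of this value exceeds $(1+\sqrt{c_0})^2$. By Proposition 9 of Shabalin and Nobel and interlacing, the singular values of $Y$ that separate from the edge $1+\sqrt{c_0}$ have distinct limits. So, with probability tending to one, at most one eigenvalue of $H_k$ lies in a fixed neighborhood of zero.

For general $V$ we use the contraction theorem of Caffarelli (2000). It states that the optimal transport map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{a_0/a_1}$-Lipschitz if $\nabla^2V_0\preceq a_0I$ and $\nabla^2V_1\succeq a_1I$. Let $\Phi$ transport a standard Gaussian matrix $X$ to $W$, and let $b\le1/2$. Applying the theorem to $\Phi$ and to its inverse shows that the symmetric matrix $\nabla\Phi$ is within $Kb$ of the identity.

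Thus $S(\Phi(X))-X$ is a centered $Kb$-Lipschitz function of $X$. By Gaussian concentration and a net argument, its operator norm is at most $Kb\sqrt n$ with probability tending to one. In addition,
$$
\|S(Z)-S(W)-\sqrt nA\|_F\le b\sqrt n\|A\|_F,\qquad\|R-nI\|\le bn,\qquad\|C-mI\|\le bm.
$$
With probability tending to one, $H_k$ is therefore within $Kb$ of the white noise matrix built from $X+\sqrt nA$. Weyl's inequality completes the proof. ∎

### 4.1 Calibration by Held-out Columns

When the columns are independent, a small fraction of them is enough to locate $p_k$ within the range of $P_k$, whatever its rank. Let $\Sigma=\mathbb E\,ww'$ and $\lambda_1>\dots>\lambda_r$. Split $Z=[Z_1,Z_2]$, where $Z_2$ has $n_2=\lceil\sqrt\delta\,n\rceil$ columns and $Z_1$ has $n_1=n-n_2$.

1. Compute $H_k$, $P_k$ and $\alpha_k$ from $Z_1$. Let $\Pi$ project on the span of the $u$-parts of the ranges of $P_1,\dots,P_r$.
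2. Let $\hat u_k$ be the $k$-th leading eigenvector of $\Pi(n_2^{-1}Z_2Z_2'-\Sigma)\Pi$, scaled to length $\sqrt{m\alpha_k}$.
3. For each column $z_j$ of $Z_1$ set
$$
\hat v_{kj}=\frac{\theta_k\langle\nabla\psi(z_j),\hat u_k\rangle}{1+\theta_k^2|\nabla\psi(z_j)|^2},
$$
and set $\hat v_{kj}=0$ for the other columns.
4. Return $\widetilde A=(mn)^{-1/2}\sum_k\lambda_k\hat u_k\hat v_k'$.

Given $\Sigma$ and the derivatives of $\psi$, the procedure runs in polynomial time.

**Theorem 11.** *Let the strengths be distinct. Let the regular noise have i.i.d. columns with $\mathbb E\exp(\langle a,w\rangle^2/L)\le2$ for all unit vectors $a$. Then*
$$
B_n=\sum_{k=1}^r\lambda_k^2\big(1-\alpha^*(\lambda_k)\beta^*(\lambda_k)\big)+o(1),
$$
*and the risk of $\widetilde A$ is $B_n+o(1)$ if $\delta\to0$ sufficiently slowly. In particular, no estimator improves asymptotically on zero when $\lambda_1^4\kappa\le c$, while $\widetilde A$ does when $\liminf\lambda_1^4\kappa/c>1$.*

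*Proof.* The lower bound on $B_n$ follows from Theorem 6 and Proposition 8. The last sentence will follow from Proposition 7(b). It remains to evaluate the risk of $\widetilde A$.

The matrix $Z_1$ follows model (1) with $n_1$ columns and the same $\theta_k$. In this proof $p_k$, $\Gamma_k$, $\mathcal G$ and $A^\circ$ refer to that model. Since $\mathbb E\,ss'\preceq LI$ by (3), the largest solution of (10) for $(n,0)$ lies between those for $(n_1,0)$ and $(n_1,\varepsilon)$, where $\varepsilon=L\theta^2n_2\to0$. By Proposition 7(a), replacing $n$ with $n_1$ changes $\alpha^*$ and $\beta^*$ by $o(1)$.

*Left vectors.* The rank $d$ of $\Pi$ is $O_P(\delta n)$, and $\Pi p_k^u=p_k^u$. Propositions 5 and 8 give
$$
\mathbb E\big[|\Pi u_k-p_k^u|^2\mid\mathcal G\big]=\operatorname{tr}(\Pi\Gamma_k^{uu})+o_P(n)\le d/\sqrt\delta+o_P(n)=o_P(n).
$$
Condition on $Z_1$ and on the $u_k$, which satisfy $|u_k|^2\le2m$ with probability tending to one. The columns of $\Pi Z_2$ are then i.i.d. sub-Gaussian vectors in a space of dimension $d$. Their sample second moment is within $O_P(\sqrt{d/n_2}+d/n_2)=o_P(1)$ of its mean in operator norm (Vershynin, 2012, Remark 5.40). Consequently
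$$
\Big\|\Pi(n_2^{-1}Z_2Z_2'-\Sigma)\Pi-\frac1m\sum_k\lambda_k^2\,p_k^u(p_k^u)'\Big\|=o_P(1).
$$
Pass to a subsequence along which each $\alpha^*(\lambda_k)$ has a limit $a_k$. By (9), the Gram matrix of the vectors $p_k^u/\sqrt m$ tends to $\operatorname{diag}(a_k)$. Since $a_1\ge\dots\ge a_r$, the nonzero numbers $\lambda_k^2a_k$ are strictly decreasing. If $a_k>0$, perturbation of a simple eigenvalue gives $|\hat u_k-p_k^u|=o_P(\sqrt n)$ after a choice of sign. If $a_k=0$, both vectors have length $o_P(\sqrt n)$. The signs do not affect $\widetilde A$.

*Right vectors.* Because $|H_kp_k|\le\delta|x_k|$,
$$
(I+\theta_k^2C)\,p_k^v=\theta_kS'p_k^u+o_P(\sqrt n), \tag{13}
$$
where $S$ and $C$ are evaluated at $Z_1$. The matrix $C$ is diagonal. Let $\omega_j=\theta_k^2(C_{jj}-|\nabla\psi(z_j)|^2)$. These variables are identically distributed and tend to zero in $L^4$ by (16) below. Also $\max_j|\omega_j|=O_P(1)$, because $\|S\|=O_P(\sqrt n)$.

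The vector $p_k^v$ is within $o_P(\sqrt n)$ of $\mathbb E[v_k\mid\mathcal G]$, whose coordinates have fourth moments at most 3. Hence $\sum_j\omega_j^2(p_k^v)_j^2=o_P(n)$, and $C_{jj}$ may be replaced by $|\nabla\psi(z_j)|^2$ in (13). It follows that $|\hat v_k-(p_k^v,0)|=o_P(\sqrt n)$.

Thus $\widetilde A$ differs by $o_P(1)$ from $A^\circ$ padded with zero columns. Both are bounded in $L^4$, and the last $n_2$ columns of $A$ have mean square norm $o(1)$. By Theorem 6 and Proposition 8, the risk of $\widetilde A$ is as stated. ∎

## 5 Examples

**White noise.** Here $\kappa\to1$, and (10) reduces in the limit to two scalar equations. For $\lambda^4>c$ their largest solution is
$$
\alpha^*=\frac{1-c/\lambda^4}{1+c/\lambda^2},\qquad\beta^*=\frac{1-c/\lambda^4}{1+1/\lambda^2}.
$$
These are the squared inner products in Proposition 10 of Shabalin and Nobel. By (9) and (12), method (11) keeps the singular vectors of $Y$ and gives them coefficients $\lambda_k\sqrt{\alpha^*\beta^*}$. This is their rule.

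**Thresholds.** By (15) below, $s'Ds$ may be replaced with $\operatorname{tr}(D\nabla^2\psi(w))$ in the definition of $\kappa$, at a cost of $o(1)$. Independent entries with common Fisher information $\mathcal I$ give $\kappa=\mathcal I^2+o(1)$. Centered Gaussian columns give $\kappa=m^{-1}\operatorname{tr}\Sigma^{-2}+o(1)$. These values agree with the Fisher information principle and with the threshold of Zhang and Mondelli (2024).

In general, taking $D$ proportional to $J=\mathbb E\,ss'$ shows that $\kappa\ge m^{-1}\operatorname{tr}J^2$. By the Cramér–Rao inequality, Gaussian columns asymptotically have the highest threshold among those covered by Theorem 11 with a given covariance.

**A case in which the oracle cannot be matched.** Let $r=1$ and let $m=n$ be even. Give $W$ independent Gaussian entries, of variance 1 in the two diagonal blocks of size $n/2$ and variance $n^2$ elsewhere. Changing the signs of the first halves of $u$ and $v$ negates the off-diagonal blocks of $A$, but changes the conditional law of $Y$ by only $o(1)$ in total variation. Hence $B_n\ge\lambda^2/2-o(1)$.

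On the other hand, $H_1$ is within $O_P(1/n)$ of a direct sum of two white noise information matrices. For slowly vanishing $\delta$, the limit of $\rho_n/\lambda^2$ is therefore small when $\lambda$ is large. So some condition beyond regularity, such as those in Theorems 9 and 11, is needed for equality in Theorem 6. We do not know whether equality holds for every regular noise that is uniformly log-concave.

## Appendix

### A.1 Proof of Proposition 7

For $0\preceq Q\prec I$ and $0\le q<1$ define
$$
F_\varepsilon(Q,q)=n\theta^2\,\mathbb E[q\,s'Qs]+(1+\varepsilon)\operatorname{tr}Q+\log\det(I-Q)+n\,\mathbb E[(1+\varepsilon)q+\log(1-q)].
$$
Equations (10) are its stationarity conditions. We pass to the variables $X=Q^2$ and $\pi=q^2$, a device familiar from Benguria, Brezis and Lieb (1981).

The function $X\mapsto s'X^{1/2}s$ is concave, so its perspective $\sqrt\pi\,s'X^{1/2}s$ is jointly concave in $(X,\pi)$. Moreover
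$$
(1+\varepsilon)\operatorname{tr}Q+\log\det(I-Q)=\varepsilon\operatorname{tr}X^{1/2}-\sum_{j\ge2}j^{-1}\operatorname{tr}X^{j/2},
$$
and each term on the right, with its sign, is concave. The same expansion applies to $q$. Separating the terms with $j=4$, we see that $F_\varepsilon+\frac14\operatorname{tr}X^2+\frac n4\mathbb E\pi^2$ is concave in $(X,\pi)$.

For $\varepsilon>0$ the solution of (10) is interior, since $Q_\varepsilon$ and $q_\varepsilon$ are at least $\varepsilon/(1+\varepsilon)$. The tangent inequality at this point, applied for each $s$ and then averaged, gives
$$
F_\varepsilon(Q,q)\le F_\varepsilon(Q_\varepsilon,q_\varepsilon)-\tfrac14\|Q^2-Q_\varepsilon^2\|_F^2-\tfrac n4\mathbb E(q^2-q_\varepsilon^2)^2. \tag{14}
$$

(a) Let $0<\varepsilon'<\varepsilon$. Apply (14) for each of the two values at the solution for the other, and add. The result is
$$
\|Q_\varepsilon^2-Q_{\varepsilon'}^2\|_F^2+n\,\mathbb E(q_\varepsilon^2-q_{\varepsilon'}^2)^2\le2\varepsilon N.
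$$
As $\varepsilon'\downarrow0$, the solutions decrease to a solution at zero that dominates $(Q_0,q_0)$, and hence equals it. The bound therefore holds for $\varepsilon'=0$. Since $Q_\varepsilon\succeq Q_0\succeq0$,
$$
m^{-1}\big(\operatorname{tr}(Q_\varepsilon-Q_0)\big)^2\le\|Q_\varepsilon-Q_0\|_F^2\le\operatorname{tr}(Q_\varepsilon^2-Q_0^2)\le\sqrt{2\varepsilon Nm}.
$$
The argument for $q$ is the same.

(b) The operator $D\mapsto s'Ds$ into $L^2$ has norm $\sqrt{m\kappa}$, and its adjoint is $f\mapsto\mathbb E[fss']$. If $Q_0\ne0$, then (10) gives
$$
\|Q_0\|_F<n\theta^2\|\mathbb E[q_0ss']\|_F\le n\theta^2\sqrt{m\kappa}\,\|q_0\|_{L^2}\le nm\theta^4\kappa\|Q_0\|_F .
$$
As $nm\theta^4=\lambda^4/c$, this proves the first claim.

Now let $\lambda^4\kappa\ge(1+b)c$, so that $\kappa\ge L^{-5}$. Take a maximizer $D$ in the definition of $\kappa$, rescaled so that $\|D\|_F^2=m$. We may assume $D\succeq0$, since replacing $D$ by $D^++D^-$ does not decrease $|s'Ds|$. It satisfies $m\kappa D=\mathbb E[(s'Ds)ss']$, so (3) and Cauchy–Schwarz give $\|D\|\le K$.

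Let $f$ be the positive multiple of $s'Ds$ with $n\mathbb Ef^2=m$. Then $f\le K|s|^2/m$, so $f$ has bounded moments. For small $t>0$, expanding the logarithms and using $(tf-\frac12)_+\le t^2f^2$ yields
$$
F_0\big(tD,\min(tf,\tfrac12)\big)\ge m\Big[t^2\big(\sqrt{\lambda^4\kappa/c}-1\big)-Kt^3\Big].
$$
A suitable $t$ makes this at least $b'm$, where $b'>0$ depends only on $b$ and $L$. By (14),
$$
F_0\le F_\varepsilon\le F_\varepsilon(Q_\varepsilon,q_\varepsilon)\le n\theta^2\mathbb E[q_\varepsilon s'Q_\varepsilon s]+\varepsilon N .
$$
Letting $\varepsilon\downarrow0$, we conclude that
$$
b'm\le n\theta^2\mathbb E[q_0s'Q_0s]\le Km\min(\alpha^*,\sqrt{\beta^*}).\qquad∎
$$

### A.2 Proof of Proposition 8

We drop the index $k$, and write $\Omega=\nabla^2\psi$, $J=\mathbb E\,ss'$, and $s_j$ for the columns of $S(W)$. The proof uses the leave-one-out method for matrices with independent columns (see Bai and Zhou, 2008). Regularity supplies the required control of quadratic forms: Lemma 2 with $f=D\nabla\psi$ gives
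$$
\mathbb E\big(s'Ds-\operatorname{tr}(D\Omega(w))\big)^2\le2L^2\|D\|_F^2. \tag{15}
$$

*Step 1: removing the signal.* Condition on $U=(u_1,\dots,u_r)$, with all $|u_l|^2\le2m$. A column of $Z$ is $z=w+h$, where $h$ is independent of $w$ and $|h|$ has bounded moments. The Kullback–Leibler divergence of the law of $z$ from that of $w$ is at most $K$. So every Borel set $B$ satisfies
$$
\mathbb P(z\in B\mid U)\le\frac{K+\log2}{\log(1/\mathbb P(w\in B))}.
$$
By (15) and Chebyshev's inequality, the first quantity below tends to zero in probability. The second does so because $|\nabla\psi(z)-s|\le L|h|$. All moments are bounded, so that
$$
\frac{\nabla\psi(z)'D\nabla\psi(z)-\operatorname{tr}(D\Omega(z))}m\to0,\qquad
\frac{\nabla\psi(z)'D\nabla\psi(z)-s'Ds}m\to0 \tag{16}
$$
in every $L^p$, uniformly over such $U$ and over $\|D\|\le1$. The limits also hold unconditionally.

Taking conditional expectations and the supremum over $D$ gives $\|\mathbb E[\Omega(z)\mid U]-J\|_*=o(n)$. The matrix $R(Z)/n$ is an average of $n$ conditionally independent copies of $\Omega(z)$, so it is within $O_P(1)$ of $\mathbb E[\Omega(z)\mid U]$ in Frobenius norm. The diagonal matrix $C(Z)$ is handled by (16) with $D=I$. Finally, $\theta\|S(Z)-S(W)\|_F=O_P(1)$, and $\operatorname{tr}H^-=O_P(1)$ by (5). Altogether,
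$$
\|H^+-H^0\|_*=o_P(n),\qquad
H^0=\begin{pmatrix}I+n\theta^2J&-\theta S(W)\\-\theta S(W)'&I+\theta^2\operatorname{diag}(|s_j|^2)\end{pmatrix}. \tag{17}
$$

*Step 2: complex $\varepsilon$.* Iterate (10) from $Q=I$ with $\operatorname{Re}\varepsilon>0$. By induction, the iterates are analytic in $\varepsilon$, have nonnegative real parts, and satisfy
$$
\|I-Q\|\le(1+\operatorname{Re}\varepsilon)^{-1},\qquad|1-q|\le(1+\operatorname{Re}\varepsilon)^{-1}.
$$
They converge for real $\varepsilon$. By Vitali's theorem, $(Q_\varepsilon,q_\varepsilon)$ extends to an analytic solution of (10) on the right half-plane, with the same bounds.

Fix $\varepsilon$ with $\operatorname{Re}\varepsilon>1$ and $\operatorname{Im}\varepsilon$ large. For complex symmetric $G$ with $\|G\|\le1/2$ put
$$
g_G(s)=\frac1{1+\varepsilon+\theta^2s'(I-G)s},\qquad
\Psi(G)=\Big((1+\varepsilon)I+n\theta^2\mathbb E[(1-g_G)ss']\Big)^{-1}.
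$$
Then $|g_G|$ and $\|\Psi(G)\|$ are at most $2/|\varepsilon|$. By (3), $\Psi$ is Lipschitz in operator norm with constant $K|\varepsilon|^{-4}<1/2$. Its unique fixed point is $I-Q_\varepsilon$.

*Step 3: leaving one column out.* Let $G$ be the $uu$ block of $(H^0+\varepsilon I)^{-1}$. Let $G_j$ be the same block when row and column $m+j$ of $H^0$ are deleted. By the Schur complement formulas, the $(m+j)$-th diagonal entry of the resolvent is $g_j=g_{G_j}(s_j)$, and
$$
G=G_j+\theta^2g_jG_js_js_j'G_j,\qquad
\big((1+\varepsilon)I+n\theta^2J\big)G-\theta^2\sum_jg_js_js_j'G_j=I. \tag{18}
$$
Put $\bar G=\mathbb EG_1$. As $G_1$ is independent of $s_1$, the first identity gives $\|\mathbb EG-\bar G\|=O(1/n)$.

By (15), the form $s_1'(G_1-\bar G)s_1$ differs from $\operatorname{tr}(\Omega(w_1)(G_1-\bar G))$ by $O(\sqrt n)$ in $L^2$. Replacing one column of $W$ changes a resolvent by a matrix of rank at most two and norm at most one. The Efron–Stein inequality, applied conditionally on $w_1$, shows that this trace is also $O(\sqrt n)$ in $L^2$. Hence $g_1-g_{\bar G}(s_1)\to0$ in $L^2$.

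Testing against unit vectors and using (3), we get
$$
\big\|\mathbb E[(g_1-g_{\bar G}(s_1))s_1s_1'G_1]\big\|\le K\|g_1-g_{\bar G}(s_1)\|_{L^2}\to0.
$$
The expectation of the second identity in (18) now gives $\|\bar G-\Psi(\bar G)\|\to0$. By contraction, $\|\bar G-(I-Q_\varepsilon)\|\to0$, and then $\mathbb Eg_1-\mathbb E(1-q_\varepsilon)\to0$.

The normalized traces of both diagonal blocks of the resolvent concentrate, again by Efron–Stein. With $f_\varepsilon=(H^++\varepsilon I)^{-1}$, relation (17) yields
$$
m^{-1}\operatorname{tr}f_\varepsilon^{uu}=1-m^{-1}\operatorname{tr}Q_\varepsilon+o_P(1),\qquad
n^{-1}\operatorname{tr}f_\varepsilon^{vv}=1-\mathbb Eq_\varepsilon+o_P(1). \tag{19}
$$
Both sides are analytic and locally uniformly bounded on $\operatorname{Re}\varepsilon>0$. Every subsequence has a further subsequence along which the errors vanish almost surely on a countable set with an accumulation point. Vitali's theorem therefore extends (19) to every real $\varepsilon>0$.

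*Step 4: small $\varepsilon$.* Since (19) holds along every admissible sequence of models, it holds uniformly over them. By a diagonal argument, monotonicity in $\varepsilon$ and Proposition 7(a), the left sides of (19) are $1-\alpha^*+o_P(1)$ and $1-\beta^*+o_P(1)$ whenever $\varepsilon\to0$ sufficiently slowly.

Choose $\delta$ so that this applies to $\varepsilon=\delta^2$, and hence to $\varepsilon=\sqrt\delta$. Comparing functions of the eigenvalues of $H$ gives
$$
f_{\sqrt\delta}-2\sqrt\delta\,f_{\delta^2}\preceq\Gamma\preceq(1+\delta)f_{\delta^2}.
$$
The matrix $f_{\sqrt\delta}$ lies between the same two bounds, and their traces differ by $o_P(n)$. Thus $\|\Gamma-f_{\sqrt\delta}\|_*=o_P(n)$, and all three claims follow. ∎
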